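# Observation Horizons for Initial-State Opacity of Contracting Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incrementally stable system forgets its initial state. We ask how long an intruder must nevertheless observe such a system in order to get within $\varepsilon$ of its approximate initial-state opacity level. We consider deterministic, exponentially incrementally stable switched systems on bounded subsets of $\mathbb R^n$, $n\ge2$, with linear outputs and unobserved switching. We show that $\exp(O(\varepsilon^{-(n-1)}))$ steps always suffice. The opacity level can be approximated from a symbolic model within the same time bound, whereas the standard estimator gives $\exp(O(\varepsilon^{-n}))$. The exponent $n-1$ is optimal for the observation time. For every $\alpha<n-1$ and every prescribed contraction rate, we construct a switched affine system with a scalar output that requires $\exp(\Omega(\varepsilon^{-\alpha}))$ steps. The same lower bound holds for a network of $n$ nonlinear scalar subsystems with arbitrarily small gains.

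## I. Introduction

The outputs of a cyber-physical system may reveal facts about its operation that were meant to remain private. Opacity is the requirement that every secret behavior have a non-secret explanation. It has been studied extensively for discrete event systems; see the survey [4]. For physical outputs, the results in [3] introduced *approximate* opacity, in which the explanation has to match the measurements only up to a precision $\delta$.

Two main verification techniques are available for continuous state sets. Barrier certificates [6] give sufficient conditions without discretization. Symbolic models of incrementally stable systems [3], [5] reduce the question, up to a chosen accuracy, to a finite one. Liu, Swikir and Zamani [1], [2] construct such models compositionally for networks of switched systems under a small-gain condition. In dimension $n$, a grid model of accuracy $\varepsilon$ has $O(\varepsilon^{-n})$ states, and the estimator of [3] is exponential in that number. This gives the bound $\exp(O(\varepsilon^{-n}))$ on the verification time and, implicitly, on the length of the runs that need to be examined. We know of no better general bound.

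Opacity in [1] refers to runs of every length, but the stability assumptions there make the effect of the initial state fade. With exponential fading, one might expect runs of length $O(\log(1/\varepsilon))$ to suffice. This is true if the switching signal is known to the intruder, as with the fixed schedule in the example of [1]. The general definition leaves the signal hidden, and we are not aware of a study of the required length in that case.

In this paper, we determine the worst-case exponent of this length. Let $\delta_k$ be the opacity level for runs of length $k$, and let $\delta_\infty$ be its limit. For deterministic, exponentially incrementally stable systems with a bounded state set, a linear output, and $n\ge2$, we prove
$$\delta_\infty-\delta_k=O\big((\log k)^{-1/(n-1)}\big).$$
The reason is that the estimates of the intruder are determined, up to a small error, by what happens near the boundaries of the recent measurement constraints. This also gives a verification procedure with a smaller exponent than the one above. Conversely, for every $0<\alpha<n-1$, we construct systems with
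$$\delta_\infty-\delta_k=\Omega\big((\log k)^{-1/\alpha}\big).$$
They can be chosen as switched affine systems, or as small-gain networks of nonlinear scalar subsystems. In particular, a planar system whose modes are strong affine contractions can disclose its secret at a logarithmic rate.

The lower bound uses the classical device of an automaton that guesses an error in a long computation [7]; see [8] for the resulting exponentially long shortest rejected words. The correspondence between precision and memory in dynamical systems appears in [9], [10], and sharp escape-time bounds for a single linear map appear in [11]. The difficulty here is that every mode contracts and no mode has a guard. We overcome it by letting the contraction permute a finite lattice, with the intruder's own measurements enforcing membership in that lattice.

## II. Notation and Preliminaries

*Notation:* We write $\|\cdot\|$ and $\|\cdot\|_2$ for the infinity and Euclidean norms, and $[i;j]$ for an interval of integers. The first two unit vectors are $\mathbf u_1,\mathbf u_2$. An *$r$-cell* is a cube $r(j+[0,1)^n)$ with $j\in\mathbb Z^n$. Superscripts on states denote time. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the system, including its dimension.

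### A. Switched Systems and Networks

We use the deterministic case of the model in [1].

**Definition 1.** A switched system $\Sigma$ consists of a bounded state set $\mathbb X\subset\mathbb R^n$, initial and secret sets $\mathbb X_0,\mathbb X_s\subseteq\mathbb X$, finitely many modes $f_p:\mathbb X\to\mathbb X$, an output map $h$, and a dwell time $k_d\ge1$. Both $\mathbb X_0\cap\mathbb X_s$ and $\mathbb X_0\setminus\mathbb X_s$ are nonempty.

Let $Q$ be the finite set of pairs $q=(p,l)$ of a mode and a counter $l\in[0;k_d-1]$, and put $f_q=f_p$. The successors of $(p,l)$ are $(p,\min\{l+1,k_d-1\})$ and, if $l=k_d-1$, all $(p',0)$ with $p'\ne p$. The initial elements of $Q$ are those with $l=0$.

A *run of length $k$* is a sequence $(x^t,q^t)_{t\in[0;k]}$ in which $x^0\in\mathbb X_0$, $(q^t)$ is a path from an initial element, and $x^{t+1}=f_{q^t}(x^t)$. The run is *secret* if $x^0\in\mathbb X_s$, and is a *decoy* otherwise.

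In a network, each subsystem updates its own block of $x$, using the other blocks as internal inputs. The sets $Q$, $\mathbb X$, $\mathbb X_0$ and $\mathbb X_s$ are then the products of the local ones, and $n$ is the total dimension. Everything in Section III applies to networks without change.

### B. Opacity over a Finite Horizon

**Definition 2.** The *opacity level at horizon $k$* is
$$\delta_k=\sup_{x\ \mathrm{secret}}\ \inf_{\bar x\ \mathrm{decoy}}\ \max_{t\in[0;k]}\|h(x^t)-h(\bar x^t)\|, \tag{1}$$
where both runs have length $k$. We call the maximum in (1) the *cost* of the decoy, and put $\delta_\infty=\sup_k\delta_k$.

The sequence $\delta_k$ is nondecreasing. The system is $\delta$-approximate initial-state opaque in the sense of [1], [3] for every $\delta>\delta_\infty$, and for no $\delta<\delta_\infty$. The *observation horizon* $k(\varepsilon)$ is the least $k$ with $\delta_k\ge\delta_\infty-\varepsilon$.

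**Assumption 3.** There are $M\ge1$ and $\lambda\in(0,1)$ such that, for every path $q^0,\dots,q^{t-1}$ in $Q$, the map $f_{q^{t-1}}\circ\cdots\circ f_{q^0}$ is $M\lambda^t$-Lipschitz.

**Assumption 4.** The output map $h$ is linear. We fix a Lipschitz constant $\ell\ge1$ for it.

Assumption 3 is the exponential form of incremental stability, and is stronger than stability with general comparison functions. It holds for a network whose local updates satisfy
$$\|f_{i,p}(x_i,w_i)-f_{i,p}(x_i',w_i')\|\le\kappa\|x_i-x_i'\|+\varrho\|w_i-w_i'\|$$
with $\kappa<1$ and gain $\varrho/(1-\kappa)<1$, where $w_i$ collects the other blocks.

**Remark 5.** Suppose that the decoy had to use the switching signal of the secret run. After time $k$, the two outputs would differ by at most $\ell M\lambda^k\operatorname{diam}\mathbb X$. This would bound $\delta_\infty-\delta_k$ and give $k(\varepsilon)=O(\log(1/\varepsilon))$. The long horizons below are therefore due to hidden switching.

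## III. Estimators of Symbolic Models

Throughout this section, $n\ge2$ and Assumptions 3 and 4 hold. Put $\Lambda=M/(1-\lambda)$. We begin with a standard estimate.

**Lemma 6.** Let $(q^t)$ be a path, and let $(x^t)$ and $(w^t)$ be sequences in $\mathbb X$ with $\|x^{t+1}-f_{q^t}(x^t)\|\le\theta$ and $\|w^{t+1}-f_{q^t}(w^t)\|\le\theta'$. Then
$$\|x^t-w^t\|\le M\lambda^t\|x^0-w^0\|+\Lambda(\theta+\theta').$$

*Proof.* Compare each sequence with the exact trajectory from its first point. By telescoping, an error made at time $j+1$ contributes at most $M\lambda^{t-j-1}$ times its size at time $t$. Sum these errors and apply Assumption 3 to the two exact trajectories. ∎

Fix $\eta\in(0,1/2]$. Choose one point of $\mathbb X$ in each $\eta$-cell that meets $\mathbb X$, and let $[x]$ be the point chosen in the cell of $x$. The *symbolic model* has the $O(\eta^{-n})$ states $([x],q)$ and the transitions $(x,q)\to([f_q(x)],q')$, where $q'$ is a successor of $q$. Its secret and non-secret initial states are the roundings of the concrete ones. By Lemma 6, a concrete run stays within $2\Lambda\eta$ of the symbolic run that has the rounded initial state and the same path.

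We use a forward version of the estimator in [3].

**Definition 7.** Fix $\delta\ge0$. For a symbolic state $z=(\hat x,q)$, let
$$S(z)=\{x\in\mathbb X:\|h(x)-h(\hat x)\|\le\delta\}.$$
The *estimator* has states $(z,K)$, where $K$ is a set of symbolic states.

- It starts with a secret initial state $z$ and the set $K$ of non-secret initial states whose continuous part lies in $S(z)$.
- It moves from $(z,K)$ to $(z',K')$ if $z'$ is a successor of $z$ and $K'$ consists of the successors of elements of $K$ whose continuous part lies in $S(z')$.

Two states $(z,K)$ and $(z',K')$ are *$r$-close* if $z=z'$, every $(x,q)\in K$ has some $(x',q)\in K'$ with $\|x-x'\|\le r$, and the same holds with $K$ and $K'$ exchanged.

The estimator has $\exp(O(\eta^{-n}))$ states. The next result shows that far fewer are needed to represent the reachable ones.

**Proposition 8.** Let $c_1=M+2\Lambda$. There is $c_2>0$, independent of $\eta$ and $\delta$, such that the reachable states of the estimator can be divided into at most $\exp(c_2\eta^{1-n})$ classes, within each of which any two states are $c_1\eta$-close.

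*Proof.* Put $r_i=\eta\lambda^{-i}$, and let $J=O(\log(1/\eta))$ be the least index with $r_J\ge1$. For each reachable state, fix an estimator run $(z^t,K^t)_{t\le\tau}$ ending in it. We classify the states by a *record* of this run.

If $\tau<J$, the record is $z^0,\dots,z^\tau$, which determines the state.

Suppose $\tau\ge J$. For $i\in[0;J]$, call $(x,q)\in K^{\tau-i}$ *$i$-critical* if $i=J$, or if some point of $\mathbb X\setminus S(z^{\tau-i})$ is within $c_1r_i$ of $x$. The record consists of $z^{\tau-J},\dots,z^\tau$ and, for each $i$, the set of pairs ($r_i$-cell, $q$) that contain an $i$-critical element.

We first count the records. The recorded symbolic states are determined by the first of them and at most $J$ discrete choices, giving $\eta^{-O(1)}$ possibilities. Fix one of these possibilities. For $i<J$, an $i$-critical point lies within $c_1r_i$ of one of the hyperplanes bounding $S(z^{\tau-i})$. There are at most two such hyperplanes per output coordinate. Since $\mathbb X$ is bounded, only $O(r_i^{1-n})$ cells can contain such a point, uniformly in the position of the hyperplanes. For $i=J$, only $O(1)$ cells meet $\mathbb X$. As $n\ge2$,
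$$\sum_{i<J}r_i^{1-n}\le\frac{\eta^{1-n}}{1-\lambda^{n-1}}.$$
Hence there are $\exp(O(\eta^{1-n}))$ records.

Now take two runs with the same record and lengths $\tau,\tau'\ge J$, and denote the sets of the second run by $\tilde K^t$. An element of $K^\tau$ is the end of a symbolic trajectory $(x^t,q^t)\in K^t$. Let $i$ be the least index for which $(x^{\tau-i},q^{\tau-i})$ is $i$-critical.

The set $\tilde K^{\tau'-i}$ contains an element with the same discrete part and in the same $r_i$-cell. Continue that element along $q^{\tau-i},\dots,q^\tau$, and call the resulting points $\tilde x^{\tau'-j}$. Lemma 6 gives, for $j\le i$,
$$\|\tilde x^{\tau'-j}-x^{\tau-j}\|\le M\lambda^{i-j}r_i+2\Lambda\eta\le c_1r_j.$$
For $j<i$, the element $(x^{\tau-j},q^{\tau-j})$ is not $j$-critical, so $\tilde x^{\tau'-j}\in S(z^{\tau-j})$. The second run imposes exactly this constraint at time $\tau'-j$. The continued element therefore survives into $\tilde K^{\tau'}$, where it is within $c_1\eta$ of $x^\tau$. Exchanging the two runs completes the proof. ∎

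This suggests a *pruned search*, in the spirit of pruned subset constructions for automata [13]. Explore the estimator from its initial states. Store a generated state only if it is not $c_1\eta$-close to a state already stored, and expand only stored states.

**Theorem 9.** Let $c_3=\ell\Lambda(4+Mc_1)$. Given the symbolic model, the pruned search stores at most $\exp(c_2\eta^{1-n})$ states and takes $\exp(O(\eta^{1-n}))$ operations. Moreover:

1. If it stores a state $(z,\varnothing)$, then $\delta_k\ge\delta-c_3\eta$ for some $k<\exp(c_2\eta^{1-n})$.
2. Otherwise, $\delta_\infty\le\delta+c_3\eta$.

*Proof.* Stored states are reachable and lie in distinct classes of Proposition 8. Expanding a state or comparing two states takes $\eta^{-O(1)}$ operations. This proves the bounds on size and time.

In case 1, a path of $k+1$ distinct stored states leads to $(z,\varnothing)$. Its first components form a symbolic secret run against which every symbolic decoy has cost greater than $\delta$. Lift this run to a concrete secret run. Since every concrete decoy is within $2\Lambda\eta$ of a symbolic one, $\delta_k\ge\delta-4\ell\Lambda\eta$.

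In case 2, take a concrete secret run of any length $k$, and let $(z^t)$ be its symbolic counterpart. Let $(z^0,K^0)$ be the corresponding initial estimator state. Recursively, choose a stored state $(z^t,\tilde K^t)$ that is $c_1\eta$-close to $(z^t,K^t)$, and let $(z^{t+1},K^{t+1})$ be its successor. All these sets are nonempty, because only the empty set is close to the empty set.

Trace an element of $K^k$ backwards, alternating predecessors with close elements. This gives $(w^t,\bar q^t)\in K^t$ along a path $(\bar q^t)$, with
$$\|w^{t+1}-f_{\bar q^t}(w^t)\|\le(1+Mc_1)\eta.$$
Also $w^0=[\bar x^0]$ for some $\bar x^0\in\mathbb X_0\setminus\mathbb X_s$. By Lemma 6, the concrete decoy from $\bar x^0$ along this path stays within $\Lambda(2+Mc_1)\eta$ of $w^t$. Since $w^t\in S(z^t)$, its cost is at most $\delta+c_3\eta$. ∎

**Corollary 10.** Under Assumptions 3 and 4, with $n\ge2$,
$$\log k(\varepsilon)=O(\varepsilon^{1-n}),\qquad \delta_\infty-\delta_k=O\big((\log k)^{-1/(n-1)}\big).$$
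Given a symbolic model with $\eta$ a suitable constant multiple of $\varepsilon$, the level $\delta_\infty$ can be computed to accuracy $\varepsilon$ in $\exp(O(\varepsilon^{1-n}))$ operations.

*Proof.* If $\delta_\infty\ge2c_3\eta$, apply Theorem 9 with $\delta=\delta_\infty-2c_3\eta$. Case 2 is impossible, so $k(3c_3\eta)<\exp(c_2\eta^{1-n})$. If $\delta_\infty<2c_3\eta$, this inequality is trivial. Both estimates follow.

For the computation, run the search for $\delta=0,\eta,2\eta,\dots$ until case 2 first occurs. This takes $O(1/\eta)$ searches, and the last value of $\delta$ is within $(c_3+1)\eta$ of $\delta_\infty$. ∎

## IV. Construction of Slowly Disclosing Systems

We first construct an example whose switching is restricted by a graph. Section V removes the restriction without increasing the dimension.

Fix $n\ge2$, $\alpha\in(0,n-1)$ and $\lambda\in(0,1)$, and put $m=n-1$. Choose an integer $a\ge4$ with $2\sqrt n/a\le\lambda^2$. Then choose distinct primes $p_1,\dots,p_m>a^3$ such that
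$$\Pi:=\prod_ip_i>\beta^\alpha,\qquad\text{where }\ \beta:=2a^{3m}\max_ip_i>a^6. \tag{2}$$
Such primes exist. By Bertrand's postulate, we may take $p_i\in(2^{i-1}B,2^iB]$, and then $\Pi\ge B^m$ while $\beta=O(B)$ as $B\to\infty$.

**Definition 11.** A *graph system* $G$ is a finite directed graph, with an outgoing edge at every vertex, consisting of disjoint *secret* and *decoy* parts. Each part has a start vertex. A register $\xi=(\zeta,\chi_1,\dots,\chi_m)\in\mathbb R^n$ starts anywhere in $[-1,1]^n$ and is updated along an edge $e$ by $\xi\leftarrow A_e\xi+b_e$. We require that
$$\|A_e\|_2\le2/a,\qquad A_e\mathbf u_2\ne0. \tag{3}$$
Fix $\rho\ge\sqrt n$ such that the ball $\|\xi\|_2\le\rho$ is invariant under all edge maps, and put $\sigma=\lambda/(4\rho)$. Each vertex $v$ has an integer offset $g_v\ge0$, and the output at $v$ is $g_v+\sigma\zeta$. The levels $\delta_k(G)$ are defined by (1), with runs from the two start vertices.

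In the descriptions below, *a coordinate whose update is not mentioned is divided by $a$*. Both parts begin with two applications of $\xi\leftarrow(\chi_1/a,0,\dots,0)$, which erase the register. In the secret part, the second application also adds $1$ to $\chi_1$.

### A. The Secret Part

After these two steps, a secret run is organized as follows.

- A *round of size $L\ge1$* consists of $L$ write steps followed by two test steps.
- A *frame* consists of $m$ rounds, numbered $1,\dots,m$, and carries one symbol from $\{0,1,\#,\dashv\}$.
- A *stage* is a sequence of frames ending with the first one that carries $\dashv$.

Sizes and symbols are arbitrary, except that the very first round has size $1$. A finite graph generates these runs. Its vertices record the type of the last step, the round number, and the symbol of the frame, with separate vertices for the beginning. We give the vertices distinct multiples of $4$ as offsets.

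The updates of $(\zeta,\chi_1)$ are
$$\text{write: }(0,\chi_1/\beta),\qquad\text{first test: }(\chi_1/a,0),\qquad\text{second test: }(\zeta/a,\chi_1/a+1).$$
Each round starts with $\chi_1=1$. Hence, in a round of size $L$, we have $\zeta=0$ after each write step, and $\zeta=\beta^{-L}/a$ and $\zeta=\beta^{-L}/a^2$ after the two test steps.

### B. The Decoy Part

We mark the decoy's register with a bar. There is an absorbing *sink*, whose offset is a new multiple of $4$. Every other decoy vertex is labelled by a secret vertex, and the labels follow the edges of the secret part. A *relaxed* vertex has the offset of its label, and a *tight* vertex has that offset plus $1$. Vertices are relaxed unless stated otherwise.

Since $\sigma\rho\le1/4$, the difference between the two outputs at a given time is:

- greater than $1$ at the sink, or if the label is not the current vertex of the secret run;
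- at most $1/2$ at a correctly labelled relaxed vertex;
- exactly $1-\sigma(\zeta-\bar\zeta)$ at a correctly labelled tight vertex.

In the last case we call $\zeta-\bar\zeta$ the *slack*. Thus a decoy of cost at most $1$ has correct labels, avoids the sink, and has nonnegative slacks. From now on, we consider only correctly labelled decoys.

The decoy part consists of four programs, each with finite control. It starts in Idle.

**Idle.** The register stays at zero, and the vertices reached by test steps are tight. The smallest slack in a round of size $L$ is therefore $\beta^{-L}/a^2$. The decoy may switch to Compare at the beginning of a round, or to Count at the beginning of a stage.

**Free.** The decoy follows the labels forever, and all vertices are relaxed.

**Compare.** This program checks two consecutive rounds. Define two updates of $(\bar\zeta,\bar\chi_1)$:
$$\text{up: }(\bar\zeta/a^2,\bar\chi_1/a),\qquad\text{down: }(\bar\zeta/a,\bar\chi_1/a^2).$$
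The first write step adds constants so that $(\bar\zeta,\bar\chi_1)=(1/a,1)$. The other write steps of that round go up. Its second test step also goes up if the round ends a stage. The round thus ends with $\bar\chi_1/\bar\zeta=a^E$, where $E$ is its size, increased by one if it ends a stage.

At each write step of the next round, the decoy either goes down or claims *too long*, by setting $\bar\zeta\leftarrow(\bar\chi_1-2\bar\zeta)/a^2$. If it reaches the first test step without a claim, it must claim *too short*, by setting $\bar\zeta\leftarrow(2\bar\zeta-\bar\chi_1)/a^2$. A claim leads to a tight vertex and then to Free.

**Lemma 12.** If the second round has size $E$, every claim has negative slack. If it has an $(E+1)$-st write step, or reaches its first test after fewer than $E$ write steps, then a claim with slack greater than $\beta^{-E}$ is available at that step.

*Proof.* After $j\le E$ down steps, $\bar\chi_1=a^{E-j}\bar\zeta$. Starting from $1/a$, the coordinate $\bar\zeta$ has undergone $E-1$ up steps, at most two default steps, and $j$ down steps. Hence
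$$\bar\zeta/a^2\ge a^{-3E-3}\ge a^{-6E}>\beta^{-E}.$$
The claim *too long* has slack $(2-a^{E-j})\bar\zeta/a^2$. This is negative for $j<E$ and exceeds $\beta^{-E}$ for $j=E$. The claim *too short* has slack $\beta^{-j}/a+(a^{E-j}-2)\bar\zeta/a^2$. This exceeds $\beta^{-E}$ for $j<E$ and is negative for $j=E$. ∎

**Count.** This program runs a finite automaton $\mathcal A$, specified in Lemma 14, on the symbols of the stage. After the stage, it moves to Free if $\mathcal A$ accepts, and to the sink otherwise. The automaton may start a *timer* once, in a frame of its choice. Until then the register is zero. We describe the timer for rounds of size $L$; its control does not depend on $L$.

In round $i$ of the starting frame, the first write step sets $\bar\chi_i\leftarrow(\bar\chi_i+1)/p_i$, and the other write steps divide $\bar\chi_i$ by $p_i$. This produces $\bar\chi_i=p_i^{-L}$. At every subsequent step,
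$$\bar\chi_i\leftarrow(\bar\chi_i+b)/a, \tag{4}$$
with a freely chosen digit $b\in[0;a-1]$.

In round $i$ of each later frame, the first write step sets $\bar\zeta\leftarrow b'/p_i$, and the others set $\bar\zeta\leftarrow(\bar\zeta+b')/p_i$, with freely chosen digits $b'\in[0;p_i-1]$. This produces $\bar\zeta=j'/p_i^L$ for an arbitrary $j'\in[0;p_i^L-1]$. The two test steps are
$$\bar\zeta\leftarrow(\bar\zeta-\bar\chi_i)/a,\qquad\bar\zeta\leftarrow-\bar\zeta/a, \tag{5}$$
and both lead to tight vertices.

The timer *rings* in a frame if $j'=1$ in all $m$ rounds. A finite control can detect this, since $j'=1$ means that the digits were $1,0,\dots,0$.

Put $R_L=m(L+2)\le3mL$, and let $N_L$ be the multiplicative order of $a^{R_L}$ modulo $\Pi^L$.

**Lemma 13.** Suppose that all rounds of the stage have size $L$. The digits can be chosen so that all slacks of the timer are nonnegative. For every such choice, the slacks are at least $\beta^{-L}/a^2$, and the timer rings exactly $N_L,2N_L,\dots$ frames after its start. Moreover, $N_L\ge2$ and $N_L=\Omega(\Pi^L/L)$.

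*Proof.* Write $R=R_L$ and $D=p_i^L$. Suppose that $\bar\chi_i=j/D$, with $j\in[0;D-1]$, after the write steps of round $i$ in some frame. The corresponding moment of the next frame is $R$ steps later. By (4), the value there is
$$\bar\chi_i=\frac{j+uD}{a^RD},$$
where $u\in[0;a^R-1]$ is arbitrary.

Let $\Delta=j'/D-\bar\chi_i$ at that moment. The slacks in (5) are $(\beta^{-L}-\Delta)/a$ and $(\beta^{-L}+\Delta)/a^2$. The number $\Delta$ is an integer multiple of $1/(a^RD)$, which exceeds $\beta^{-L}$ by (2). Both slacks are therefore nonnegative if and only if $\Delta=0$, that is,
$$j+uD=a^Rj'.$$
Since $a$ and $D$ are coprime, this equation has exactly one solution $(u,j')$ in the permitted ranges. It satisfies $j'\equiv a^{-Rs}\pmod D$ in the $s$-th frame after the start, by induction from $j=1$. The choices for different $i$ are independent. By the Chinese remainder theorem, the timer rings exactly when $a^{Rs}\equiv1\pmod{\Pi^L}$.

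We have $N_L\ge2$ because $1<a^R\le a^{3mL}<\Pi^L$. Finally, let $\nu_p$ denote the $p$-adic valuation. For an odd prime $p\nmid a$ and $s\ge1$, the lifting-the-exponent identity states that $\nu_p(a^{(p-1)s}-1)=\nu_p(a^{p-1}-1)+\nu_p(s)$. Taking $s=RN_L$ gives
$$\nu_{p_i}(RN_L)\ge L-\nu_{p_i}(a^{p_i-1}-1). \tag{6}$$
Hence $RN_L=\Omega(\Pi^L)$. ∎

It remains to specify $\mathcal A$, following the idea of [7]. For $N\ge2$, let
$$W_N=\#\langle0\rangle\#\langle1\rangle\cdots\#\langle2^{N-1}-1\rangle\dashv,$$
where $\langle j\rangle$ is the binary expansion of $j$ with $N-1$ bits, least significant first. This word has more than $2^N$ symbols.

**Lemma 14.** There is a nondeterministic finite automaton $\mathcal A$, independent of $N$, which, given a timer of period $N\ge2$, accepts the word of a stage if and only if it differs from $W_N$.

*Proof.* The automaton guesses and verifies one of three defects.

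1. The word is not of the form $\#w_0\#\cdots\#w_s\dashv$ with nonempty binary blocks, where $w_0$ is all zeros and $w_j$ is all ones exactly when $j=s$. This condition is regular.
2. For a timer started at some $\#$, the first ring does not coincide with the next symbol from $\{\#,\dashv\}$.
3. For a timer started at some bit, the first ring occurs at a symbol different from the value prescribed by binary incrementation. That value is the opposite bit if all earlier bits of the block are ones, and the same bit otherwise.

The word $W_N$ has no defect. Conversely, in a word without defects, all blocks have length $N-1$ and count consecutively from zero to $2^{N-1}-1$. ∎

This completes the definition of $G$, and (3) holds for every edge. Indeed, the linear parts of a claim and of the first update in (5) have norms at most $1/a+\sqrt5/a^2$ and $2/a$, respectively. All other linear parts have norm at most $1/a$. In each of them, the column belonging to $\chi_1$ is nonzero.

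### C. Opacity Levels of the Graph System

Call stage number $L$ *honest* if all its rounds have size $L$ and its word is $W_{N_L}$.

**Proposition 15.** We have $\delta_\infty(G)=1$, and there is $c>0$ such that $\delta_k(G)\le1-c(\log k)^{-1/\alpha}$ for all $k\ge2$.

*Proof.* Take a secret run of length $k$. Let $L\ge1$ be the largest integer such that stages $1,\dots,L-1$ are complete and honest. We construct a decoy whose slacks are all at least $\beta^{-L}/a^2$. There are three cases.

*Some round of stage $L$ has an $(L+1)$-st write step, or reaches its first test too early.* Take the first such round. It is not the first round of the run, whose size is forced to be $1$. Its predecessor gives $E=L$. The decoy idles until that predecessor begins, runs Compare, and reaches Free by Lemma 12.

*There is no such round, and stage $L$ is incomplete.* The decoy idles throughout.

*There is no such round, and stage $L$ is complete.* Its word then differs from $W_{N_L}$. The decoy idles until that stage begins, runs Count, and reaches Free by Lemmas 13 and 14.

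In each case, the cost is at most
$$1-\sigma\beta^{-L}/a^2. \tag{7}$$
If $L\ge2$, the run contains $W_{N_{L-1}}$, so $k>2^{N_{L-1}}$. Lemma 13 and $\Pi>\beta^\alpha$ give $N_{L-1}=\Omega(\beta^{\alpha L})$. Hence $\beta^{\alpha L}=O(\log k)$, and this also holds when $L=1$. Substitution in (7) proves the bound on $\delta_k(G)$, and shows that $\delta_\infty(G)\le1$.

For the reverse inequality, take the secret run consisting of $L+1$ honest stages, and any decoy of cost at most $1$. This decoy cannot enter Compare during the first $L$ stages, since by Lemma 12 it would have a negative slack within two rounds. Nor can it enter Count during these stages, since by Lemmas 13 and 14 it would reach the sink. It is therefore idle during stage $L$, and its cost is at least $1-\sigma\beta^{-L}/a^2$. Letting $L\to\infty$ gives $\delta_\infty(G)\ge1$. ∎

## V. Realization by Switched Systems and Networks

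In a switched system with dwell time $1$, both runs may use any mode at any time. We have to penalize a decoy that leaves the graph, while allowing it to follow a secret run that does so. We give two constructions.

Let $g=\max_vg_v$, so that $\delta_k(G)\le g+1/2$. Let $\iota$ enumerate the vertices and edges by distinct integers in $[1;n_G]$.

**Proposition 16.** There is a switched affine system $\Sigma$ in $\mathbb R^n$, with dwell time $1$, output $x_1$, and linear parts of Euclidean norm at most $\lambda$, such that
$$\delta_k(G)\le\delta_{2k}(\Sigma)\le\max\{\delta_k(G),1/2\}.$$

*Proof.* Choose an orthogonal matrix $U$ such that
$$\mathbf u_1^\top UA_e\mathbf u_2\ne0\ \text{ for all edges }e,\qquad\mathbf u_1^\top U^\top\mathbf u_2\ne0. \tag{8}$$
To do so, take a first row different from $\pm\mathbf u_1^\top$ and not orthogonal to any of the nonzero vectors $A_e\mathbf u_2$. Then take a second row with a nonzero first entry.

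For a large constant $T$, put $c_v=g_v\mathbf u_1+T\iota(v)\mathbf u_2$ and $c_e=T\iota(e)\mathbf u_2$. For $\|\xi\|_2\le\rho$, the *coded states* at the locations $v$ and $e$ are $c_v+\sigma\xi$ and $c_e+\sigma\lambda^{-1}U\xi$. Their outputs have modulus at most $g+1/4$, and at most $1/4$ at edge locations.

For each edge $e$ from $v$ to $v'$, introduce the modes
$$f_{e,1}(x)=c_e+\lambda^{-1}U\big(A_e(x-c_v)+\sigma b_e\big),\qquad f_{e,2}(x)=c_{v'}+\lambda U^\top(x-c_e).$$
Their linear parts have norm at most $\lambda$. We call $f_{e,1}$ *legal* at location $v$, and $f_{e,2}$ legal at location $e$. Two legal steps reproduce one step of $G$.

Apply one of these modes to a coded state at any other location. By (8), the resulting output is a nonzero multiple of $T$ plus a term bounded independently of $T$. For large $T$, every such step therefore lands in the *alarm region* $|x_1|\ge2g+1$.

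Choose $r$ so large that the Euclidean ball $B_r$ contains all coded states and every mode maps $B_{r+1}$ into $B_r$. Let $\mathbb X$ be a finite union of closed boxes between these two balls. Choose a finite Euclidean $1/2$-net in the alarm region of $\mathbb X$, and add one constant mode for each of its points. These modes are never legal, and they also land in the alarm region. The initial set consists of the boxes $c_v+\sigma[-1,1]^n$ at the two start vertices, and the first box is the secret set.

For the lower bound, encode a secret run of $G$ of length $k$. A decoy that makes only legal steps encodes a decoy of $G$. Any other decoy enters the alarm region and has cost at least $g+3/4>\delta_k(G)$.

For the upper bound, take a secret run of $\Sigma$ of length $2k$. Complete its maximal legal prefix to the code of a run of $G$ of length $k$. Choose a best decoy in $G$, which exists by compactness, and follow its code during that prefix. The output differences are at most $\delta_k(G)$ at even times and at most $1/2$ at odd times.

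If the secret run makes an illegal step, it enters the alarm region. At that same step, the decoy uses a constant mode to land within Euclidean distance $1/2$ of it. From then on the decoy copies its modes, and the distance does not increase. ∎

**Proposition 17.** There is a network $\Sigma$ of $n$ scalar subsystems, with dwell time $1$ and output $x_1$, such that
$$\delta_k(G)\le\delta_k(\Sigma)\le\max\{\delta_k(G),1/2\}.$$
Only subsystem $2$ has more than one mode, and every local update is $\lambda$-Lipschitz in the infinity norm of the network state.

*Proof.* Replace the decoy part of $G$ by two disjoint copies, which does not change $\delta_k(G)$. Let $g_*=2g+1$. For $\gamma\in[0;g_*]$, a vertex $v$, an edge $e$, and $\|\xi\|_2\le\rho$, code the tuple $(\gamma,v,e,\xi)$ by
$$x=\gamma\mathbf u_1+\big(T^2\iota(e)+T\iota(v)\big)\mathbf u_2+\sigma\xi.$$
For large $T$ this coding is injective. We call $e$ the *announced* edge, and call the announcement *legal* if $e$ leaves $v$.

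The modes of subsystem $2$ are the edges. In mode $e'$, the next tuple is
$$(\gamma',v',e',A_e\xi+b_e).$$
Here $v'$ is the target of $e$, and $\gamma'=g_{v'}$ if the announcement is legal, while $\gamma'=g_*$ otherwise. Only $x_2$ depends on the mode.

Fix the mode and compare two coded states.

- If their edges differ, their distance is at least $T^2-Tn_G-1$, and their images differ by at most $Tn_G+g_*+1$.
- If the edges agree and the vertices differ, their distance is at least $T-1$, and their images differ by at most $g_*+1$.
- If both agree, their distance is at least $\sigma\|\xi-\xi'\|$, and their images differ by at most $(2\sqrt n/a)\,\sigma\|\xi-\xi'\|$.

For large $T$, every coordinate of the update is thus $\lambda$-Lipschitz on the coded states. A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant [12]. Extend each coordinate in this way and truncate it to an interval $\mathbb X_i$, chosen so that $\prod_i\mathbb X_i$ contains all coded states.

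The initial states code a start vertex, its offset, its unique outgoing edge, and any $\xi\in[-1,1]^n$. All start vertices have the same offset, so the initial and secret sets are products of local sets.

Against a coded secret run of $G$, a decoy either encodes a decoy of $G$ or reaches $\gamma=g_*$. In the latter case its cost is at least $g+1/2\ge\delta_k(G)$. This proves the lower bound.

For the upper bound, a secret run whose executed announcements are all legal is matched through $G$. Otherwise, let $e$ be its first illegal announcement, made at time $\tau<k$. Choose a copy of the decoy part that does not contain the source of $e$. The decoy follows a best decoy of $G$ in that copy up to time $\tau$, announces $e$ at time $\tau$, and copies all later announcements. The announcement $e$ is illegal for both runs. From time $\tau+1$ on, they therefore have the same $(\gamma,v,e)$, and their outputs differ by at most $1/2$. ∎

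We can now state the main result.

**Theorem 18.** Let $n\ge2$. Every switched system or network satisfying Assumptions 3 and 4 has
$$k(\varepsilon)\le\exp\big(O(\varepsilon^{-(n-1)})\big).$$
Conversely, for every $\alpha\in(0,n-1)$ and $\lambda\in(0,1)$, there is a system in $\mathbb R^n$ satisfying these assumptions, with dwell time $1$ and output $x_1$, for which $\delta_\infty=1$ and
$$\delta_\infty-\delta_k=\Omega\big((\log k)^{-1/\alpha}\big),\qquad k(\varepsilon)\ge\exp\big(\Omega(\varepsilon^{-\alpha})\big).$$
It can be chosen in either of the following classes:

1. switched affine systems whose linear parts have Euclidean norm at most $\lambda$;
2. networks of $n$ scalar subsystems with $\lambda$-Lipschitz, possibly nonlinear, updates, in which only one subsystem switches.

*Proof.* The first assertion is Corollary 10. The others follow from Propositions 15–17 and the monotonicity of $\delta_k$. Assumption 3 holds with $M=\sqrt n$ in the first class and with $M=1$ in the second. ∎

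**Remark 19.** In the second class, $|x_i-x_i'|$ is a common incremental Lyapunov function for subsystem $i$, with gain at most $\lambda/(1-\lambda)$. The gains can thus be made arbitrarily small. Small-gain conditions allow symbolic models to be built one subsystem at a time [1], but they do not prevent the exponent of the horizon from growing with every added subsystem.

The system in Theorem 18 depends on $\alpha$, and its number of modes grows as $\alpha\to n-1$. We do not claim that a single system attains $\alpha=n-1$. The lower bound concerns the length of revealing runs, and not the running time of every possible verification algorithm.

## VI. Case Study

We evaluate the affine construction in the plane. Take $n=2$, $\lambda=0.6$, $a=8$ and $p_1=521$. Then $\beta=533504$, and (2) holds with $\alpha=0.47$.

The smallest prime $p$ with $p^2\mid2^{p-1}-1$ is $1093$, so $\nu_{521}(8^{520}-1)=1$. Since $R_2=4$, inequality (6) gives $N_2\ge521$. A run of $G$ with at most $2^{521}$ steps therefore cannot complete the first two stages honestly. By (7) and Proposition 16, the resulting planar system satisfies
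$$\delta_\infty=1,\qquad\delta_k\le1-\frac{\sigma}{64\beta^2}<1-2^{-45}\sigma\quad\text{for all }k\le2^{521}.$$

For $\delta=1-2^{-45}\sigma$, this system is not $\delta$-approximate initial-state opaque, yet no run of length at most $2^{521}$ shows the violation. By comparison, under a common switching signal, the distance between any two of its trajectories shrinks by a factor of $2^{45}$ within $62$ steps. Replacing $p_1$ by the prime $2^{127}-1$ permits $\alpha=0.92$, close to the limiting exponent $1$ for the plane.
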